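# Reinforcement Learning in Low-Rank MDPs from Uncurated Videos

Claude

*Autonomous unpublished manuscript*

## Abstract

Density features, the right factor of a low-rank transition matrix, were proposed as a bridge between generative modeling and reinforcement learning (RL). Existing guarantees learn these features from action-labeled data and pay for their complexity in episodes. We show that this cost can be moved to passive data. The learner receives a generative model of *videos*, which are state sequences without actions or rewards. An unmarked fraction $\alpha$ of the videos comes from an expert, and the rest comes from arbitrary behavior. If the videos cover the state space, then for all $\alpha$ outside a set of arbitrarily small measure, a sufficiently accurate model lets the learner match the expert. The number of episodes is polynomial in the rank, the horizon, the number of actions and the log-size of the policy class, and is independent of the complexity of the video model. No margin or identifiability condition is needed. The exceptional set is unavoidable: at an exceptional $\alpha$, even an exact video model can leave the problem exponentially hard. A polynomial guarantee also holds without low rank, under pushforward coverability.

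## 1 Introduction

Sample-efficient RL in a low-rank MDP needs some knowledge of the factorization. With only a policy class $\Pi$, the problem is exponentially hard (Sekhari et al., 2021). Huang, Chen and Jiang (2023) showed that it is enough to know the right factor, the *density features*, or a candidate set $\Upsilon$ containing it. Their aim was to understand how generative models can help RL. Their algorithms, however, fit those models to action-labeled data, and the number of online episodes grows with $\log|\Upsilon|$.

The appeal of generative models is that they can be trained on data that is cheap because it has no labels. In control, such data consists of recordings of other agents. Three things make these recordings hard to use. Averaging over unobserved actions can erase directions of the dynamics, so the density features are not identifiable. The recorded agents may have memory, so the videos are not Markov. Finally, nothing marks which videos show competent behavior. The closest existing guarantee (Misra et al., 2024) assumes a block MDP and a margin condition under which the videos identify the latent state. We ask:

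> *Can a generative model of uncurated videos replace the density features, even when it does not identify them?*

For almost every composition of the corpus, it can. Our contributions are as follows.

1. **Offline:** Section 3 extracts features from any accurate video model. The key fact is that correlations in the expert's trajectories can be cancelled by the other videos only near a few values of the expert fraction $\alpha$.

2. **Online:** Section 4 uses the features to find a policy within $\varepsilon$ of the expert in
$$\widetilde O\Big(\mathsf d^2H^4K^4\big(\mathsf d\log(2C/\beta)+\log(|\Pi|/\delta)\big)/\varepsilon^2\Big)$$
episodes. Here $\mathsf d$ is the rank, $H$ the horizon, $K$ the number of actions, $C$ the coverage coefficient of the videos, and $\beta$ the measure of the excluded values of $\alpha$. No class of features, value functions or controlled dynamics is required.

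3. **Beyond low rank:** Section 5 gives a polynomial guarantee for every MDP with bounded pushforward coverability.

4. **Hardness:** For every $\alpha\le1/4$, there are instances in which that fraction of the videos shows a perfect expert, coverage is good, and the exact video law is useless (Appendix B). Perturbing $\alpha$ makes these instances polynomially learnable.

Appendix A discusses related work and the origins of our tools.

## 2 Preliminaries

**Markov decision processes.** The MDP has horizon $H$, $K$ actions, transitions $P_h$, and a finite state space $\mathcal X$ whose size enters none of our bounds. We add a dummy state $x_0$ from which every action leads to the initial distribution. Rewards $r_h=R_h(x_h,a_h)\ge0$ are observed during interaction and sum to at most $1$ on every trajectory. A policy $\pi$ has expected return $J(\pi)$ and state occupancies $d_h^\pi$. The learner has a finite class $\Pi$ of Markov policies.

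**Assumption 1 (Low-rank MDP).** $P_h(x'|x,a)=\langle\phi_h^*(x,a),\mu_h^*(x')\rangle$ for unknown maps into $\mathbb R^{\mathsf d}$.

**Assumption 2 (Videos).** A video $x_{1:H}$ has law
$$q=q_\alpha=(1-\alpha)q^0+\alpha q^E .$$
Here $q^E$ is generated by an unknown expert $\pi^E\in\Pi$. The law $q^0$ is generated by an arbitrary history-dependent policy, such as a mixture of many agents. The marginals $\nu_h$ of $q$ satisfy $d_h^\pi\le C\nu_h$ for all $h$ and all policies $\pi$.

**Learning setup.** The learner receives a model $\widehat q$ that is *$\zeta$-accurate*: its law on any three consecutive frames is within $\zeta$ of that of $q$ in $\ell_1$. It then interacts with the MDP, without resets, and must return $\widehat\pi$ with $J(\widehat\pi)\ge J(\pi^E)-\varepsilon$. It does not know $\alpha$.

Any method may be used to train $\widehat q$. For example, suppose a finite class $\mathcal F$ contains a law within $\zeta/6$ of $q$. The minimum-distance estimator is then $\zeta$-accurate with probability $1-\delta$ after $O(\log(|\mathcal F|/\delta)/\zeta^2)$ videos (Devroye and Lugosi, 2001, Chapter 6).

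**Notation.** We write $\mathbb E^E$ for expectation under the expert, $\|f\|_h=\mathbb E_{\nu_h}|f|$, and
$$y_h=(x_{h-1},x_h),\qquad w_h=d_h^{\pi^E}/\nu_h\le1/\alpha,\qquad (B_hf)(x)=\mathbb E^E[f(x_{h+1})\mid x_h=x].$$
In the analysis, functions at level $h$ are restricted to the support of $\nu_h$, which is the set of reachable states.

One complexity measure controls both the offline and the online phase.

**Definition 1.** A *signed occupancy* at level $h$ is a function $c(x)=\mathbb E^\pi[Y\,\mathbf 1\{x_h=x\}]$, where $\pi$ is any policy and $Y\in[-1,1]$ depends on $x_{1:h-1}$. A *$\gamma$-chain* is a sequence of signed occupancies $c_j$ at one level, together with functions $f_j:\mathcal X\to[-1,1]$, such that for every $j$,
$$|\langle c_j,f_j\rangle|\ge\gamma,\qquad \sum_{i<j}\langle c_i,f_j\rangle^2\le\gamma^2/2 .$$

**Lemma 1.** Under Assumption 1, $\gamma$-chains have length at most an integer $D(\gamma)=O(\mathsf d\log(2\mathsf d/\gamma))$.

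Given $\varepsilon,\beta,\delta\in(0,1)$, we use feature dimension $m=\mathsf d$ and the parameters
$$\gamma_0=\frac{\varepsilon}{44H},\quad \eta=\frac{\gamma_0}{\sqrt{D(\gamma_0)}},\quad \xi=\frac{\eta}{168CH},\quad \gamma=\frac{\beta^2\xi^8}{56},\quad \sigma=\frac{\beta\gamma}{12HD(\gamma)^{3/2}},\quad \zeta=\frac{\sigma}{8m}. \tag{1}$$
Online estimates need accuracy $\eta$. Only the video model needs the much finer accuracy $\zeta$.

## 3 Feature extraction from videos

### 3.1 What the videos reveal

The videos need not determine $\mu^*$. With one initial state and $H=2$, they reveal only a single mixture of the next-state distributions. We therefore aim for a weaker property: a function of the past and a function of the next frame that both look like noise in the videos should be uncorrelated under the expert.

**Definition 2.** The fraction $\alpha$ is *exceptional at level $h<H$* if there are $[-1,1]$-valued functions $v(y_h)$ and $e(x_{h+1})$ such that $|\mathbb E^E[ve]|>\gamma$, although
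$$|\mathbb E_{q_\alpha}[ve']|\le\sigma\quad\text{and}\quad|\mathbb E_{q_\alpha}[v'e]|\le\sigma$$
for all $[-1,1]$-valued $e'(x_{h+1})$ and $v'(y_h)$. It is *exceptional* if this holds at some level or if $\alpha<\beta/2$.

**Lemma 2 (Exceptions are rare).** Fix the MDP, $\pi^E$ and $q^0$. The exceptional values of $\alpha$ lie in a union of at most $HD(\gamma)+1$ intervals of total length at most $\beta$.

For intuition, take $\sigma=0$. Then $v$ and $e$ are left and right null vectors of a matrix that is affine in $\alpha$. Null vectors belonging to different values of $\alpha$ are orthogonal through the expert's matrix. Each exception therefore uses up one unit of that matrix's rank.

### 3.2 Algorithm and analysis

We use one subroutine. Let $X$ and $Y$ be groups of frames, and let $u(X,Y)\in[-1,1]$ be a weight. For a map $\varphi$ from values of $X$ to $[-1,1]^m$, and signed measures $b_1,\dots,b_m$ on values of $Y$ with $\|b_i\|_1\le1$, define
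$$\mathrm{err}_{p,u}(\varphi,b)=\max_{\|v\|_\infty,\|\psi\|_\infty\le1}\ \mathbb E_p\Big[v(X)\Big(u(X,Y)\psi(Y)-\sum_i\varphi_i(X)\langle b_i,\psi\rangle\Big)\Big].$$
The call $\mathrm{Factor}(X,Y,u)$ minimizes $\mathrm{err}_{\widehat q,u}$ and returns the span of $\varphi_1,\dots,\varphi_m$.

**Algorithm 1: Factoring a Video Model (FAV)**

Start with zero spaces $\mathcal L_1,\dots,\mathcal L_H$. For $h=1,\dots,H-1$:

1. Add $\mathrm{Factor}(x_{h+1},y_h,1)$ to $\mathcal L_{h+1}$.
2. Add $\mathrm{Factor}(x_h,x_{h+1},1)$ to $\mathcal L_h$.
3. If $h\ge2$, clip the functions in $\mathrm{Factor}(y_h,x_{h+1},1)$ to $[-1,1]$. Let $\mathcal U$ be a smallest subset of these clipped functions that $\gamma$-covers them in $L_1(\widehat q)$. Set $\mathfrak L_{h-1}=\{\mathrm{Factor}(x_{h-1},x_h,u):u\in\mathcal U\}$.

Step 1 recovers the part of the density features that the videos display. Steps 2 and 3 find features that predict later frames. Each $\mathcal L_h$ has dimension at most $2m$. Each $\mathfrak L_h$ is a list of spaces of dimension at most $m$, and $\log|\mathfrak L_h|=O(m\log(1/\gamma))$ by Fact 3 in Appendix E.

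Call $e$ *invisible* at level $h$ if $\mathbb E_{\nu_h}[e\ell]=0$ for all $\ell\in\mathcal L_h$. The next theorem says that the expert's backup of an invisible function is nearly linear in the features, after multiplication by the importance weight.

**Theorem 1 (Feature extraction).** Suppose Assumptions 1 and 2 hold, $\alpha$ is not exceptional, and $\widehat q$ is $\zeta$-accurate. Let $e:\mathcal X\to[-2,2]$ be invisible at level $h+1$, and let $f=B_he$.

(a) Some $\ell\in\mathcal L_h$ satisfies $\|w_hf-\ell\|_h\le\alpha\xi^8$.

(b) If $h\ge2$, there is $\mathcal L\in\mathfrak L_{h-1}$ such that, for every $\psi:\mathcal X\to\mathbb R$, some $\ell\in\mathcal L$ satisfies
$$\|w_{h-1}B_{h-1}(\psi f)-\ell\|_{h-1}\le\alpha\xi^8\|\psi\|_\infty .$$

The proofs for this section are in Appendix C.

## 4 Online policy optimization

We keep the hypotheses of Theorem 1 throughout this section. Our goal is a small class of statistics of the next few steps, one of which has the expert's value as its conditional mean. There are two obstacles. The weight $w_h$ is unknown, and Theorem 1 says nothing where $w_h$ vanishes.

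### 4.1 Cancelling the unknown weight

Split a value function into a clipped linear part and an invisible part. The first can be evaluated on observed frames. For the second, we apply Theorem 1(b) with two choices of $\psi$ and take the ratio, in which the weight cancels.

This leads to the following class. A *head* at level $h\le H-2$ is a function
$$g=\mathrm{clip}_{[-1,2]}\big(\ell_1(x_{h+2})\big)+\mathrm{clip}_{[-2,2]}\Big(\frac{\ell_2(x_h)}{\ell_3(x_h)}\Big)\min\{1,|\ell_4(x_{h+1})|\}.$$
Here $\ell_1\in\mathcal L_{h+2}$, $\ell_4\in\mathcal L_{h+1}$, and $\ell_2,\ell_3$ lie in a common member of $\mathfrak L_h$. A ratio with zero denominator is $0$. At levels $H-1$ and $H$, the only head is $0$.

**Lemma 3.** For $h\le H-2$, $U:\mathcal X\to[0,1]$ and $\chi:\mathcal X\to\{0,1\}$, some head $g$ at level $h$ satisfies
$$\mathbb E^E\Big|\mathbb E^E\big[\chi(x_{h+1})\big(U(x_{h+2})-g\big)\,\big|\,x_h\big]\Big|\le9\xi^4 .$$

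### 4.2 Handling states that the expert does not visit

Lemma 3 holds under the expert's distribution, but an exploring learner also enters the sets $O_h=\{w_h\le\xi^3\}$. It need not be able to recognize these sets. However, it can certify at least every other state of a typical expert trajectory as lying outside them.

A *certificate* at level $h$ is a function $\chi_h=\mathbf 1\{\ell(x_h)\ge1\text{ or }\ell'(x_h)\ge1\}$ with $\ell,\ell'\in\mathcal L_h$.

**Lemma 4.** There are certificates such that $\nu_h(O_h\cap\{\chi_h=1\})\le6\xi$ for all $h$, and $\mathbb P^E(\chi_h=\chi_{h+1}=0)\le4\xi$ for all $h<H$.

We therefore stop counting reward after two consecutive uncertified states. A *critic* $\theta$ consists of one certificate $\chi_h$ and two heads $g_h^0,g_h^1$ at each level. It defines
$$\begin{aligned}
\kappa_h&=\max\{\chi_h,\chi_{h+1}\}, \qquad S_h=\textstyle\prod_{1\le k<h}\kappa_k,\\
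G_h&=r_h+r_{h+1}+\chi_{h+1}g_h^1+(1-\chi_{h+1})g_h^0,\\
F_h&=\chi_hG_h+(1-\chi_h)(r_h+\chi_{h+1}G_{h+1}),\\
\Delta_h&=F_h-r_h-\kappa_hF_{h+1}.
\end{aligned}$$
Beyond level $H$ we set $\chi=1$ and $r=G=F=0$. Empty products equal $1$.

Thus $S_h$ indicates that reward is still being counted, $F_h$ estimates the remaining counted reward, and $\Delta_h$ is its Bellman residual. The residual depends only on $x_{h:h+4}$ and $r_{h:h+3}$. Also $|F_h|\le5$ and $|\Delta_h|\le11$.

**Lemma 5 (Realizability).** Some critic $\theta^E$ satisfies $\mathbb E^E[F_1]\ge J(\pi^E)-\eta$, and $\mathbb E^\pi\big|\mathbb E^E[\Delta_h|x_h]\big|\le\eta$ for all $h$ and all policies $\pi$.

### 4.3 Algorithm and guarantee

The online algorithm performs optimistic elimination over pairs $(\pi,\theta)$ with $\pi\in\Pi$. Write $\pi'\circ_h\pi$ for the policy that follows $\pi'$ until it reaches $x_h$ and follows $\pi$ afterwards.

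To estimate expectations under $\pi'\circ_h\pi$ for all $\pi$ at once, collect $n$ episodes that follow $\pi'$ to $x_h$ and then act uniformly. For each $\pi$, retain an episode with probability $\prod_{k=h}^{\min(h+3,H)}\pi_k(a_k|x_k)$, and average over the retained episodes.

**Algorithm 2: FAV-guided Elimination (FAVE)**

1. Run FAV. Estimate $\mathbb E^\pi[F_1^\theta]$ for all pairs $(\pi,\theta)$.
2. For $t=1,\dots,HD(\gamma_0)+1$:
   - Choose a surviving pair $(\pi_t,\theta_t)$ whose estimate from step 1 is within $\eta$ of the supremum over surviving pairs.
   - For each $h$, use $n$ new episodes to form estimates $\widehat{\mathcal E}_{t,h}$ of
   $$\mathcal E_{t,h}(\pi,\theta)=\mathbb E^{\pi_t\circ_h\pi}\big[S_{h-1}^{\theta_t}\Delta_h^\theta\big].$$
   - If $\sum_h\widehat{\mathcal E}_{t,h}(\pi_t,\theta_t)\le\varepsilon/2$, return $\pi_t$.
   - Eliminate every pair with $|\widehat{\mathcal E}_{t,h}(\pi,\theta)|>2\eta$ for some $h$.

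If no pair survives or the loop ends, return any policy.

**Theorem 2 (Online policy optimization from videos).** Suppose Assumptions 1 and 2 hold and $\alpha$ lies outside the exceptional set, which has measure at most $\beta$ and does not depend on the rewards. Let $\widehat q$ be $\zeta$-accurate, where $1/\zeta=\mathrm{poly}(\mathsf d,H,C,1/\beta,1/\varepsilon)$ is given by (1). With probability at least $1-\delta$, FAVE returns $\widehat\pi\in\Pi$ with $J(\widehat\pi)\ge J(\pi^E)-\varepsilon$. The number of episodes is
$$\widetilde O\Big(\mathsf d^2H^4K^4\big(\mathsf d\log(2C/\beta)+\log(|\Pi|/\delta)\big)/\varepsilon^2\Big),$$
where $\widetilde O$ hides factors polylogarithmic in $\mathsf d$, $H$ and $1/\varepsilon$.

The proofs for this section are in Appendix D. The theorem has two further consequences.

**Poor videos cost little interaction.** Coverage and the rarity of the expert affect the number of episodes only logarithmically. Even $C=K^H$ leaves that number polynomial, although the video model must then be exponentially accurate.

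**Many demonstrators.** Suppose the videos mix $M$ policies, with weights drawn uniformly from the simplex. Given the relative weights of the others, each weight has density at most $M$. With probability at least $1-M^2\beta$, no demonstrator has an exceptional weight. FAVE does not use the expert's identity. Whenever coverage holds, it therefore competes with every demonstrator in $\Pi$, for whichever reward is specified later.

## 5 Beyond low rank

Low rank is used only to bound the length of chains and to show that Factor can succeed. Both steps work under a weaker condition.

**Assumption 3 (Pushforward coverability).** There are distributions $\lambda_h$ such that $P_h(\cdot|x,a)\le L\lambda_{h+1}$ for all $h,x,a$.

The learner knows $L$ but not the $\lambda_h$. Assumption 1 implies this condition with $L=\mathsf d$, but the condition allows arbitrary rank.

**Theorem 3.** Replace Assumption 1 by Assumption 3, and set $D(\gamma)=\lceil5KL^2/\gamma^2\rceil$ and $m=\lceil64L/\sigma^3\rceil$ in (1). The guarantee of Theorem 2 then holds with $1/\zeta=\mathrm{poly}(L,H,K,C,1/\beta,1/\varepsilon)$ and with
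$$\mathrm{poly}(L,H,K,C,1/\beta,1/\varepsilon)\cdot\log(2|\Pi|/\delta)$$
episodes.

## 6 Conclusion

For a generic expert fraction, a generative model of uncurated videos supplies enough information to match the expert with polynomial interaction. This holds even when the model does not identify the density features.

The guarantee is statistical, and we do not claim that either algorithm is computationally efficient. The polynomials for $1/\zeta$, and those in Theorem 3, have large degree. The learner competes with the demonstrated policies, which need not be optimal. Efficient algorithms and sharper requirements on the video model remain open.

## A Related works

**Learning from videos.** Misra et al. (2024) learn a decoder from videos of a block MDP, under coverage and margin assumptions. Their learner then needs no policy class and finds a near-optimal policy. Our setting allows general low-rank dynamics and has no margin, but it needs a policy class and compares to the demonstrators. Levine et al. (2025) handle exogenous noise with deterministic latent dynamics, using two datasets known to come from different agents. Ghosh et al. (2023) and Neggatu et al. (2026) give practical methods for action-free data.

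Sun et al. (2019) imitate from expert-only observations, and Song et al. (2024) combine offline states with interaction. Both assume discriminator or value classes with completeness-type properties, and their online cost depends on the size of those classes.

**Representation learning.** Agarwal et al. (2020) and Huang et al. (2023) learn features from action-labeled data. Agarwal et al. (2023) move this cost to source tasks in which the learner can still act.

**Techniques.** Flanders (1962) observed that if $A$ has maximal rank in a space of matrices, then every member of the space maps $\ker A$ into $\operatorname{im}A$. Lemma 2 is a quantitative form of this observation, used in the spirit of smoothed analysis (Spielman and Teng, 2004).

The elimination scheme follows OLIVE (Jiang et al., 2017), and chains are a form of distributional eluder dimension (Jin et al., 2021). Critics that read future observations come from Uehara et al. (2022). Ratios of linear functions, and the removal of poorly covered mass, appear in Huang et al. (2023). Assumption 3 derives from Xie and Jiang (2021), and Amortila et al. (2024) relate it to approximate low rank. Appendix B adapts the hidden-label combination locks of Sekhari et al. (2021) and Krishnamurthy et al. (2025).

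## B Hardness result at an exceptional fraction

**Theorem 4.** Let $k\ge3$ and $\alpha\in(0,1/4]$. There is a family of instances satisfying Assumptions 1 and 2 with
$$H=\mathsf d=k+1,\qquad K=k+3,\qquad C=k^2,\qquad|\Pi|=2^k,\qquad J(\pi^E)=1,$$
all sharing the same $\Pi$ and $q_\alpha$. Any algorithm that knows $q_\alpha$ and uses fewer than $2^{k-3}$ episodes has $\mathbb E\,J(\widehat\pi)\le1/2$ on some instance, even if it may output a policy outside $\Pi$.

*Proof.* **Construction.** Each level has $N$ states, where $N$ is a large multiple of $k^2$. Every state has a hidden label and a hidden key, both in $\mathbb Z_{k+1}$. At level $1$ all labels are $0$, and the initial state is uniform. At later levels, a fraction $1-1/k$ of the states has label $0$, and each other label has fraction $1/k^2$.

Fix $a^*\in\{0,1\}^k$. From a state at level $h$ with label $z$, action $a\in\{0,1\}$ leads to label $z+\mathbf 1\{a\ne a_h^*\}$. For each $b\in\mathbb Z_{k+1}$, action $\mathrm{jump}_b$ leads to the label $b$ plus the current key. The next state is uniform among the states with the new label. The only reward is $1$, for label $0$ at the last level.

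The rank is at most $k+1$. Let $\Pi$ consist of the binary action sequences, and let $\pi^E=a^*$.

**Videos.** Let $q^{\rm unif}$ be the uniform law on state sequences. The expert's law is $q^{\rm unif}$ conditioned on all labels being zero. That event has probability $(1-1/k)^k\ge1/4$, so $q^0=(q^{\rm unif}-\alpha q^E)/(1-\alpha)$ is a probability law. Under $q^0$, the states are independent and uniform given their labels. An agent who knows the keys can generate $q^0$ by drawing a label sequence and jumping along it. Thus $q_\alpha=q^{\rm unif}$ in every instance. Coverage holds because every transition probability is at most $k^2/N$.

**Lower bound.** Draw $a^*$, the labelings and the keys uniformly. Consider the learner's episodes together with one evaluation episode of $\widehat\pi$. There are at most $n=2^{k-3}$ in total. If states are drawn without replacement across these episodes, the transcript changes by at most $Hn^2k^2/N$ in total variation.

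In this modified process, each state is uniform among the unseen states, whatever its label, and its key is fresh. The states therefore carry no information. An episode containing a jump ends with a uniform label, independently of $a^*$. An episode without jumps earns reward only if it plays $a^*$, because the number of mistakes is less than $k+1$.

Until $a^*$ is played, the transcript can thus be coupled to one independent of $a^*$. Hence $a^*$ is played with probability at most $n2^{-k}$, and for large $N$,
$$\mathbb E\,J(\widehat\pi)\le\frac1{k+1}+\frac18+\frac{Hn^2k^2}{N}\le\frac12 .\qquad\square$$

Keep the same $q^0$ and change the fraction to any $\alpha'\le1/2$. Coverage then holds with $C=2k^2$, so Theorem 2 gives polynomial interaction for all such $\alpha'$ outside a set of measure $\beta$.

Coverage cannot be dropped either. Take $q^0=q^E$, and shrink the nonzero label classes until $q^{\rm unif}$ is a $\zeta$-accurate model. The same lower bound then applies for every $\alpha$.

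## C Feature extraction proofs (Section 3)

### C.1 Proof of Lemma 2

Fix $h$, and put $D=D(\gamma)$ and $b=\sigma\sqrt{8D}/\gamma$. Suppose that $\alpha_1,\dots,\alpha_{D+1}$ are exceptional at level $h$ and pairwise more than $b$ apart. Let $(v_i,e_i)$ be their witnesses.

For $i\ne j$, the property of $v_i$ gives $|\mathbb E_{q_{\alpha_i}}[v_ie_j]|\le\sigma$, and the property of $e_j$ gives $|\mathbb E_{q_{\alpha_j}}[v_ie_j]|\le\sigma$. Since
$$(1-\alpha_j)q_{\alpha_i}-(1-\alpha_i)q_{\alpha_j}=(\alpha_i-\alpha_j)q^E,$$
we obtain $|\mathbb E^E[v_ie_j]|\le2\sigma/b=\gamma/\sqrt{2D}$.

Now $\mathbb E^E[v_ie_j]=\langle c_i,e_j\rangle$ for the signed occupancy $c_i(x)=\mathbb E^E[v_i\mathbf 1\{x_{h+1}=x\}]$. The pairs $(c_i,e_i)$ thus form a $\gamma$-chain of length $D+1$, which is impossible.

A maximal $b$-separated set of exceptions therefore has at most $D$ points, and the intervals of radius $b$ around them cover all exceptions at level $h$. Over all levels, these intervals have total length at most $2bDH\le6HD^{3/2}\sigma/\gamma=\beta/2$. Adding $[0,\beta/2)$ completes the proof. $\square$

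### C.2 Existence of factorizations

Let $W(y_h)=q^E(y_h)/q(y_h)$, so that $0\le W\le1/\alpha$.

**Lemma 6.** Let $(X,Y,u)$ be one of
$$(x_{h+1},y_h,1),\qquad(x_h,x_{h+1},1),\qquad(y_h,x_{h+1},1),\qquad\big(x_{h-1},x_h,\tfrac\alpha2W(y_h)f(x_h)\big),$$
where $\|f\|_\infty\le2$. Then $\min\mathrm{err}_{q,u}\le\sigma/2$. This holds under Assumption 1 with $m=\mathsf d$, and under Assumption 3 with $m=\lceil64L/\sigma^3\rceil$.

*Proof.* Let $M(X,Y)=q(X,Y)u(X,Y)$.

*Under Assumption 1*, $M$ has rank at most $\mathsf d$. In the first three cases, this is because the law of $x_{h+1}$ given any past lies in the span of $\mu_h^*$. In the fourth case, $M=\frac\alpha2q^E(x_{h-1},x_h)f(x_h)$ is a column rescaling of such a matrix. The rows $M(X,\cdot)/q(X)$ have $\ell_1$ norm at most $1$. Take $b$ to be a barycentric spanner of these rows (Fact 1), and take $\varphi$ to be the coefficients. The error is zero.

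*Under Assumption 3*, we use the greedy argument of Frieze and Kannan (1999). Put $\tau=\sigma/4$. In the last three cases, $|M|\le Lq(X)\lambda(Y)$ for a distribution $\lambda$. In the first case, $M\le L\lambda_{h+1}(X)q(Y)$. There we set to zero the rows with $q(X)<\tau\lambda_{h+1}(X)$, which changes the error by at most $\tau$, and we take $\lambda$ to be the law of $Y$.

In every case, the kernel $M/(q(X)\lambda(Y))$ now has squared norm at most $L/\tau$ in $L_2(q(X)\otimes\lambda)$. While the residual kernel has inner product above $\tau$ with a product $v\otimes\psi$ of sign functions, subtract $\tau v\otimes\psi$. Each step reduces the squared norm by at least $\tau^2$, so there are at most $L/\tau^3\le m$ steps. Taking $\varphi_i=v_i$ and $b_i=\tau\psi_i\lambda$ gives error at most $2\tau$. $\square$

### C.3 Proof of Theorem 1

The quantity $\mathrm{err}_{p,u}$ is $(1+m)$-Lipschitz in $p$ for the $\ell_1$ norm, and $1$-Lipschitz in $u$ for the $L_1(p)$ norm. Every output of Factor therefore satisfies
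$$\mathrm{err}_{q,u}\le\min\mathrm{err}_{q,u}+2(1+m)\zeta\le\min\mathrm{err}_{q,u}+\sigma/2 .\tag{2}$$
By Lemma 6, the calls with $u=1$ have error at most $\sigma$. For these calls, if $v(X)\in[-1,1]$ is orthogonal under $q$ to the returned space, then
$$|\mathbb E_q[v(X)\psi(Y)]|\le\sigma\quad\text{whenever }\|\psi\|_\infty\le1 .\tag{3}$$
In particular, step 1 of FAV ensures that $e/2$ satisfies the condition on $e$ in Definition 2.

We also use linear programming duality. The $L_1(q)$ distance from a function $T$ to a subspace equals the maximum of $\mathbb E_q[vT]$ over $[-1,1]$-valued $v$ orthogonal to that subspace.

**Part (a).** Let $v(x_h)\in[-1,1]$ be orthogonal to $\mathcal L_h$. By (3) and step 2, $v$ satisfies the condition on $v$ in Definition 2. Since $\alpha$ is not exceptional,
$$\mathbb E_q[v\,w_hf]=\mathbb E^E[ve]\le2\gamma\le\alpha\xi^8 .$$
Duality gives (a).

**Part (b).** The expert is Markov, so $\mathbb E_q[v\,Wf]=\mathbb E^E[ve]$ for every $v(y_h)$. The same argument places $Wf$ within $2\gamma$ of $\mathrm{Factor}(y_h,x_{h+1},1)$ in $L_1(q)$.

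Hence $u^*=\frac\alpha2Wf\in[-1,1]$ is within $\gamma$ of a clipped member of that space. That member is within $\gamma+2\zeta\le2\gamma$ of some $u\in\mathcal U$ in $L_1(q)$. So $\mathbb E_q|u-u^*|\le3\gamma$.

Let $\mathcal L=\mathrm{Factor}(x_{h-1},x_h,u)$. Lemma 6 gives $\min\mathrm{err}_{q,u}\le\sigma/2+3\gamma$. By (2), the factorization defining $\mathcal L$ has $\mathrm{err}_{q,u^*}\le\sigma+6\gamma\le7\gamma$.

Maximizing over $v$ in the definition of the error shows that $\mathbb E_q[u^*\psi(x_h)|x_{h-1}]$ is within $7\gamma\|\psi\|_\infty$ of $\mathcal L$ in $\|\cdot\|_{h-1}$. This conditional expectation equals $\frac\alpha2w_{h-1}B_{h-1}(\psi f)$. Finally, $14\gamma/\alpha\le\alpha\xi^8$ because $\alpha\ge\beta/2$. $\square$

## D Online policy optimization proofs (Sections 4 and 5)

We begin with a consequence of minimizing the matching loss of Auer et al. (1995).

**Lemma 7.** Let $\Lambda:\mathbb R\to\mathbb R$ be continuous and monotone. Suppose every value of $T:\mathcal X\to\mathbb R$ lies strictly between the two limits of $\Lambda$. Then $T-\Lambda(\ell)$ is invisible at level $h$ for some $\ell\in\mathcal L_h$.

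*Proof.* Replacing $\ell$ by $-\ell$ if necessary, assume that $\Lambda$ is nondecreasing, and let $\Psi'=\Lambda$. For each $x$, $\Psi(t)-T(x)t\to\infty$ as $|t|\to\infty$. Since $\mathcal X$ is finite, $\mathbb E_{\nu_h}[\Psi(\ell)-T\ell]$ attains its minimum on $\mathcal L_h$. The first-order condition is the claim. $\square$

### D.1 Proof of Lemma 3

By Lemma 7, choose $\ell_1$ so that $e=U-\mathrm{clip}_{[-1,2]}(\ell_1)$ is invisible at level $h+2$. Put $f=B_{h+1}e\in[-2,2]$ and $\tau=\xi^4$. Theorem 1(a) gives $\ell\in\mathcal L_{h+1}$ with $\|w_{h+1}f-\ell\|_{h+1}\le\alpha\tau^2$. Set
$$\ell_4=\ell/\tau,\qquad s=\min\{1,|\ell_4|\},\qquad s^\circ=\min\{1,w_{h+1}|f|/\tau\}.$$
We have $w_{h+1}\le1/\alpha$, and $s^\circ<1$ only where $w_{h+1}|f|<\tau$. Therefore
$$\mathbb E^E|s-s^\circ|\le\tau,\qquad\mathbb E^E\big[|f|(1-s^\circ)\big]\le\tau .\tag{4}$$

Define $T_2=w_hB_h(\chi s^\circ f)$ and $T_3=w_hB_h(\chi s^\circ)$, so that $|T_2|\le2T_3$. Since $s^\circ$ vanishes where $f$ does, $\chi s^\circ=\psi f$ for some $\psi$ with $\|\psi\|_\infty\le1/(\alpha\tau)$. Theorem 1(b) thus gives $\ell_2,\ell_3$ in one member of $\mathfrak L_h$ with
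$$\|T_2-\ell_2\|_h\le\alpha\tau^2\le\tau,\qquad\|T_3-\ell_3\|_h\le\tau .$$

Let $\rho=\mathrm{clip}_{[-2,2]}(\ell_2/\ell_3)$. At each state, $\rho$ minimizes $|\ell_2-\rho\ell_3|$ over $[-2,2]$. Also $T_2=\rho^\circ T_3$ for some $\rho^\circ\in[-2,2]$. With $\omega=|T_2-\ell_2|+2|T_3-\ell_3|$,
$$|T_2-\rho T_3|\le|\ell_2-\rho\ell_3|+\omega\le|\ell_2-\rho^\circ\ell_3|+\omega\le2\omega .$$
Hence $\|T_2-\rho T_3\|_h\le6\tau$.

For the head given by $\ell_1,\dots,\ell_4$, the conditional expectation in the lemma is $B_h(\chi f)-\rho B_h(\chi s)$. By (4), its absolute value has mean under the expert at most
$$\mathbb E^E\big[|f|(1-s^\circ)\big]+\|T_2-\rho T_3\|_h+2\,\mathbb E^E|s-s^\circ|\le9\tau .\qquad\square$$

### D.2 Proof of Lemma 4

Let $T_h=\mathbf 1_{O_h}+\xi^3\in(0,2)$ and $\Lambda(t)=1/\max\{t,1/2\}$. By Lemma 7, there is $\ell_h\in\mathcal L_h$ such that $z_h-T_h$ is invisible, where $z_h=\Lambda(\ell_h)\in(0,2]$.

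**The first halfspace.** Invisibility gives $\mathbb E_{\nu_h}[(T_h-z_h)\ell_h]=0$. Where $\ell_h\le1/2$, the integrand is $(T_h-2)\ell_h\ge-1$. Elsewhere it equals $T_h\ell_h-1$. Thus $\mathbb E_{\nu_h}[T_h\ell_h\mathbf 1\{\ell_h>1/2\}]\le1$, and so
$$\nu_h(O_h\cap\{\ell_h\ge1/\xi\})\le\xi .\tag{5}$$

**The second halfspace.** For $h<H$, let $p_h=w_hB_hz_{h+1}\in[0,2w_h]$. The expert enters $O_{h+1}$ with probability at most $\xi^3$, so
$$\|w_hB_hT_{h+1}\|_h=\mathbb E^E[T_{h+1}]\le2\xi^3 .$$
Applying Theorem 1(a) to $z_{h+1}-T_{h+1}$ therefore gives $\ell_h'\in\mathcal L_h$ with $\|p_h-\ell_h'\|_h\le3\xi^3$. Since $p_h\le2\xi^3$ on $O_h$, Markov's inequality yields
$$\nu_h(O_h\cap\{\ell_h'\ge\xi^2\})\le5\xi .\tag{6}$$

Set $\ell_H'=0$ and $\chi_h=\mathbf 1\{\ell_h\ge1/\xi\text{ or }\ell_h'\ge\xi^2\}$. After rescaling the two linear functions, this is a certificate. The first claim follows from (5) and (6).

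For the second claim, $\chi_{h+1}=0$ implies $z_{h+1}>\xi$. Therefore
$$\xi\,\mathbb P^E(\chi_h=\chi_{h+1}=0)\le\mathbb E^E\big[\mathbf 1\{\ell_h'<\xi^2\}z_{h+1}\big]=\mathbb E_{\nu_h}\big[\mathbf 1\{\ell_h'<\xi^2\}p_h\big]\le\xi^2+3\xi^3 .\qquad\square$$

### D.3 Proof of Lemma 5

Take the certificates of Lemma 4. Define $V_h=0$ for $h>H$, and
$$V_h(x)=\mathbb E^E[r_h+\kappa_hV_{h+1}(x_{h+1})\mid x_h=x]\in[0,1].$$
Under the expert, some $\kappa_h$ vanishes with probability at most $4H\xi$. Hence $\mathbb E[V_1]\ge J(\pi^E)-4H\xi$.

If $\chi_h(x)=1$, then $\kappa_h=1$ and
$$V_h(x)=\mathbb E^E\big[r_h+r_{h+1}+\chi_{h+1}V_{h+2}+(1-\chi_{h+1})\chi_{h+2}V_{h+2}\,\big|\,x_h=x\big].$$
For $h\le H-2$, obtain $g_h^1$ from Lemma 3 with $(\chi,U)=(\chi_{h+1},V_{h+2})$. Obtain $g_h^0$ with $(\chi,U)=(1-\chi_{h+1},\chi_{h+2}V_{h+2})$. At the last two levels, the zero heads are exact.

Let $\epsilon_h=\chi_h\,|\mathbb E^E[G_h|x_h]-V_h|$, with $\epsilon_h=0$ for $h>H$. The heads built in D.1 satisfy $|U-g|=|e-\rho s|\le4$. So $\epsilon_h\le4$, and Lemma 3 gives $\mathbb E^E[\epsilon_h]\le18\xi^4$. Splitting over $O_h$ and its complement,
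$$\mathbb E_{\nu_h}[\epsilon_h]\le4\cdot6\xi+\xi^{-3}\cdot18\xi^4=42\xi .$$
By coverage, $\epsilon_h$ has mean at most $42C\xi$ under every policy.

Checking the cases $\chi_h=1$ and $\chi_h=0$ separately gives
$$|\mathbb E^E[F_h|x_h]-V_h|\le\mathbb E^E[\epsilon_h+\epsilon_{h+1}|x_h].$$
Hence $\mathbb E^E[F_1]\ge J(\pi^E)-4H\xi-84C\xi\ge J(\pi^E)-\eta$.

Subtracting the recursion for $V_h$ from the definition of $\Delta_h$ gives
$$|\mathbb E^E[\Delta_h|x_h]|\le\mathbb E^E[\epsilon_h+2\epsilon_{h+1}+\epsilon_{h+2}|x_h].$$
Averaging over $x_h\sim d_h^\pi$ turns the right side into an expectation under $\pi\circ_h\pi^E$. It is at most $168C\xi\le\eta$. $\square$

### D.4 Proof of Theorems 2 and 3

**Estimation.** The functions $\Delta_h^\theta$ and $F_1^\theta$ each involve $O(1)$ members of the lists $\mathfrak L$. Once these members are fixed, each function is computed from $O(1)$ linear forms in $O(m)$ real parameters, by $O(1)$ arithmetic operations and comparisons. Its threshold sets are therefore described by $O(1)$ polynomial inequalities of degree $O(1)$. By Fact 2, the pseudo-dimension is $O(m)$. Multiplying by the fixed indicator $S_{h-1}^{\theta_t}$ preserves this bound.

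Condition on all earlier data. For each $\pi$, an episode is retained with probability at least $K^{-4}$. The retained episodes are independent and follow $\pi_t\circ_h\pi$ up to $x_{h+4}$. Apply a Chernoff bound to their number, and then Fact 3. Take a union bound over policies, list members, levels and rounds. For
$$n=\widetilde O\Big(K^4\big(m\log(1/\gamma)+\log(|\Pi|/\delta)\big)/\eta^2\Big),$$
all estimates are accurate to within $\eta$ with probability at least $1-\delta$. We work on this event.

**Optimism.** Lemma 5 gives $|\mathcal E_{t,h}(\pi^E,\theta^E)|\le\eta$, so the pair $(\pi^E,\theta^E)$ is never eliminated. Hence
$$\mathbb E^{\pi_t}[F_1^{\theta_t}]\ge J(\pi^E)-4\eta .$$

**Correctness.** For every critic, telescoping gives $\sum_hS_h\Delta_h=F_1-\sum_hS_hr_h$ along each trajectory.

If $\chi_h=0$, then $\kappa_h=\chi_{h+1}$ and $\Delta_h=\chi_{h+1}(G_{h+1}-F_{h+1})=0$. If $\chi_h=1$, then $S_h=S_{h-1}$. Thus $S_h\Delta_h=S_{h-1}\Delta_h$ in both cases. Since rewards are nonnegative,
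$$J(\pi_t)\ge\mathbb E^{\pi_t}[F_1^{\theta_t}]-\sum_h\mathcal E_{t,h}(\pi_t,\theta_t).$$
If FAVE returns in round $t$, the right side is at least $J(\pi^E)-(H+4)\eta-\varepsilon/2\ge J(\pi^E)-\varepsilon$.

**Termination.** If FAVE does not return in round $t$, some level $h$ has
$$\mathcal E_{t,h}(\pi_t,\theta_t)\ge\varepsilon/(2H)-\eta\ge11\gamma_0 .$$
Charge the round to that level. For the rounds charged to $h$, define
$$c_t(x)=\mathbb E^{\pi_t}\big[S_{h-1}^{\theta_t}\mathbf 1\{x_h=x\}\big],\qquad f_t(x)=\tfrac1{11}\mathbb E^{\pi_t}\big[\Delta_h^{\theta_t}\mid x_h=x\big].$$
Since $S_{h-1}$ depends only on $x_{1:h-1}$, each $c_t$ is a signed occupancy. By the Markov property, $\langle c_s,f_t\rangle=\mathcal E_{s,h}(\pi_t,\theta_t)/11$.

This inner product is at least $\gamma_0$ when $s=t$. For $s<t$, its absolute value is at most $3\eta/11$, because $(\pi_t,\theta_t)$ survived round $s$. Now $D(\gamma_0)(3\eta/11)^2\le\gamma_0^2/2$. If $D(\gamma_0)+1$ rounds were charged to one level, they would form a $\gamma_0$-chain that is too long. FAVE therefore returns within its loop.

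The total number of episodes is
$$O\big(H^2D(\gamma_0)n\big)=\widetilde O\Big(D(\gamma_0)^2H^4K^4\big(m\log(1/\gamma)+\log(|\Pi|/\delta)\big)/\varepsilon^2\Big).$$
Substituting $m=\mathsf d$ and Lemma 1 gives Theorem 2.

Assumption 1 entered only through Lemmas 1 and 6. Their versions under Assumption 3 are proved in Appendices E.1 and C.2. Substituting those values of $D$ and $m$ gives Theorem 3. $\square$

## E Auxiliary results

### E.1 Length of chains

Consider a $\gamma$-chain of length $n$. Represent its members by vectors in a Euclidean space, preserving the pairings $\langle c_i,f_j\rangle$, and suppose $\|f_j\|^2\le R$. Put
$$\varrho=\gamma^2/(2R),\qquad\Sigma_j=\varrho I+\sum_{i<j}c_ic_i^\top .$$
Then $f_j^\top\Sigma_jf_j\le\gamma^2$, so Cauchy–Schwarz gives $c_j^\top\Sigma_j^{-1}c_j\ge1$. The determinant at least doubles at every step, and so
$$2^n\le\det\Big(I+\varrho^{-1}\sum_ic_ic_i^\top\Big).\tag{7}$$

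**Under Assumption 1 (Lemma 1).** Use a barycentric spanner of the distributions $P_{h-1}(\cdot|x,a)$ as a basis. A signed occupancy lies in their symmetric convex hull, so its coordinates lie in $[-1,1]$. Represent $f_j$ by its expectations under the spanner elements, which also lie in $[-1,1]$. With $R=\mathsf d$, inequality (7) gives $2^n\le(1+2n\mathsf d/\gamma^2)^{\mathsf d}$. Hence $n=O(\mathsf d\log(2\mathsf d/\gamma))$.

**Under Assumption 3.** Use the vectors $c_i/\lambda_h$ and $f_j$ in $L_2(\lambda_h)$, so that $R=1$. Let $\lambda_0$ be the point mass at $x_0$. Give each pair $(x,a)$ measure $\lambda_{h-1}(x)$, and let $\mathbf T$ be the integral operator with kernel $P_{h-1}(x'|x,a)/\lambda_h(x')$. Its squared Hilbert–Schmidt norm is at most $KL$.

We have $c_i/\lambda_h=\mathbf Tu_i$, where
$$u_i(x,a)=\mathbb E^{\pi_i}\big[Y_i\mathbf 1\{x_{h-1}=x,\ a_{h-1}=a\}\big]/\lambda_{h-1}(x).$$
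The function $u_i$ is bounded by $L$ and has $L_1$ norm at most $1$, so $\|u_i\|_2^2\le L$.

The nuclear norm of a product is at most the product of the Hilbert–Schmidt norms. The singular values $s_k$ of $\mathbf T[u_1,\dots,u_n]$ therefore sum to at most $L\sqrt{Kn}$. Using $\log(1+t^2)\le t$ for $t\ge0$ in (7),
$$n\log2\le\sum_k s_k/\sqrt\varrho\le L\sqrt{2Kn}/\gamma .$$
Hence $n\le5KL^2/\gamma^2$. $\square$

### E.2 Standard tools

**Fact 1 (Awerbuch and Kleinberg, 2008).** A finite set spanning a $k$-dimensional space contains $k$ elements, called a barycentric spanner, that express every member of the set with coefficients in $[-1,1]$.

**Fact 2 (Goldberg and Jerrum, 1995).** Suppose a family of sets has $k$ real parameters, and membership is a fixed Boolean formula in $s$ polynomial inequalities of degree at most $l$. Then its VC dimension is at most $2k\log_2(8els)$.

**Fact 3 (Haussler, 1992).** Let a class of functions bounded by an absolute constant have pseudo-dimension at most $k\ge1$, and let $t\le1/2$. For every probability measure $p$, the class has an $L_1(p)$ cover of radius $t$, by its own members, of log-size $O(k\log(1/t))$. With $O((k\log(1/t)+\log(1/\delta))/t^2)$ independent samples, all empirical means are within $t$ of their expectations with probability at least $1-\delta$. In particular, this applies to the clipped members of a $k$-dimensional linear space.
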